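# The Learning Coefficient of Each Document in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of latent Dirichlet allocation (LDA) is known exactly, but it describes only the corpus as a whole, and only when all documents have comparable lengths. We ask how it is divided among the documents. We determine the free energy up to a stochastically bounded remainder, uniformly in the document lengths. We also find the exact leading term of the generalization error of a single document when the lengths are separated. For a generic truth with $H_0$ topics on $M$ words, the $H_0$ longest documents have coefficient $(M-1)/2$. The remaining coefficients descend a staircase, one half for every two documents, until they reach $(H_0-1)/2$. Hence surplus topics are paid for by a bounded number of long documents. The known formula, with its case distinctions, is the sum of this staircase. The expansion can fail when a very short document introduces a new topic, and there we find a sharp logarithmic threshold below which that document is not learned.

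## 1. Introduction

Latent Dirichlet allocation (LDA) [3] explains a collection of documents by a few shared topics. It is a singular model, so its Bayesian behavior is not governed by the number of parameters. Watanabe [14] showed that the free energy and the generalization error of such a model satisfy
$$F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1),\qquad \mathbb E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big). \tag{1}$$
Here $n$ is the sample size, $S_n$ is the empirical entropy, $\lambda$ is the learning coefficient, and $m$ is its multiplicity.

Aoyagi and Watanabe [2] determined $(\lambda,m)$ for reduced rank regression. For LDA, Hayashi and Watanabe [9] gave an upper bound, and Hayashi [7] obtained the exact value by a reduction to [2]. His formula is used to choose the number of topics by the singular BIC [4, 6]. Later work treats deep linear networks [1, 11] and non-negative matrix factorization [8]. Treisman [13] has reproved [2] by integrating over singular values, and has extended it to local learning coefficients.

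All of these results involve one sample size. In [7], each document receives a fixed positive fraction of the $n$ words, and $G_n$ is an average over documents. Document lengths can, however, differ by orders of magnitude; see [5] for estimation under power-law lengths. Moreover, predictions are made for a particular document. This suggests a question that, as far as we know, has not been asked: **which documents pay for the learning coefficient?**

In this paper, we assign to the $j$-th longest document an explicit half-integer $\lambda_j$, with $\sum_j\lambda_j=\lambda$. If $n_j$ is its length, the term $\lambda\log n$ in (1) becomes $\sum_j\lambda_j\log n_j$. When the lengths are separated, the expected error on that document is asymptotically $\lambda_j/n_j$. These statements do not follow from the value of $\lambda$, and in other singular models not even their form survives. For instance, two samples with divergences $w^4$ and $w^2$ give $\max\{\frac14\log n_1,\frac12\log n_2\}$, which is not linear in the logarithms on the region $n_1\ge n_2$.

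Our proof uses block elimination as in [2, 7] and singular values as in [13, Section 4.4]. The new points are estimates that are uniform over all scales and over the whole parameter set, and an approximate scaling symmetry of the posterior which isolates one document.

Section 2 describes the framework, and Section 3 states the main theorems. Section 4 gives examples, and Section 5 discusses the results. The proofs are in the appendices.

## 2. Framework of Bayesian Inference with Unequal Lengths

Let $M\ge2$ be the vocabulary size, $N$ the number of documents, and $H$ the number of topics in the model. A matrix is *stochastic* if its columns are probability vectors. The parameter set $W$ consists of the pairs $w=(A,B)$ of stochastic matrices of sizes $M\times H$ and $H\times N$. The model gives document $j$ the word distribution $p_j=Ab_j$, where $b_j$ is the $j$-th column of $B$.

Document $j$ consists of $n_j$ words $\omega_{j1},\dots,\omega_{jn_j}$ drawn from a true distribution $q_j$. All words are independent. We number the documents so that
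$$n_1\ge n_2\ge\dots\ge n_N\ge1,\qquad n=\textstyle\sum_jn_j .$$
We make two assumptions throughout.

* **(A1)** $(q_1,\dots,q_N)=A_0B_0$, where $A_0$ and $B_0$ are stochastic matrices of sizes $M\times H_0$ and $H_0\times N$, with positive entries and rank $H_0\le H$.
* **(A2)** The prior density $\varphi$ is bounded, and it is continuous and positive in the interior of $W$.

Assumption (A2) covers the Dirichlet priors whose hyperparameters are all at least one. The free energy and the empirical entropy are given by
$$F_n=-\log\int_W\prod_{j,t}p_j(\omega_{jt})\,\varphi(w)\,dw,\qquad nS_n=-\sum_{j,t}\log q_j(\omega_{jt}).$$
Write $\langle\cdot\rangle$ for the posterior mean given the whole corpus. The *generalization error of document $j$* is
$$G^{(j)}=\mathrm{KL}\big(q_j\,\|\,\langle p_j\rangle\big).$$
In [7], the document of each word is drawn from a fixed positive distribution $q'$. Conditionally on the lengths, this is our setting with all $n_j$ of order $n$, and $G_n=\sum_jq'(j)G^{(j)}$.

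Let $\hat q_j$ be the empirical word distribution of document $j$, and put
$$\xi_j=\sqrt{n_j}\,(\hat q_j-q_j),\qquad \Xi=1+\sum_j\|\xi_j\|^2 .$$
Every moment of $\Xi$ is bounded uniformly in the lengths. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the dimensions, the truth and the prior. They never depend on the lengths.

## 3. Main Theorems

Put $M'=M-H_0$, $H'=H-H_0$, $N'=N-H_0$ and $s=\min\{M',H'\}$.

**Definition 3.1 (Pivots and Followers).** Document $j$ is a *pivot* if $q_j\notin\mathrm{span}(q_1,\dots,q_{j-1})$. There are $H_0$ pivots. We denote their set by $I$ and their smallest length by $n_*$. The other documents $j(1)<\dots<j(N')$ are *followers*. Put $\nu_l=n_{j(l)}$ for $l\le N'$, and $\nu_l=1$ for $l>N'$.

**Definition 3.2 (Learning Coefficient of a Document).** The *steps* are the positive integers
$$c_i=M'+H'+1-2i\qquad(i=1,\dots,s).$$
Define
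$$\lambda_j=\frac{M-1}2\quad(j\in I),\qquad \lambda_{j(l)}=\frac{H_0-1+\#\{i:c_i\ge l\}}2\quad(1\le l\le N'),$$
$$\Psi=\sum_{j=1}^N\lambda_j\log n_j-\sum_{i=1}^s\log\Big(1+\log\frac{\nu_{c_i}}{\nu_{c_i+1}}\Big).$$

We call the truth *generic* if every $H_0$ columns of $B_0$ are linearly independent. The pivots are then the $H_0$ longest documents, and
$$2\lambda_j+1=\max\Big\{H_0,\ \min\Big\{M,\ H,\ \Big\lfloor\frac{M+H+H_0+1-j}{2}\Big\rfloor\Big\}\Big\}\qquad(j>H_0). \tag{2}$$

For other truths we need that no follower is exponentially longer than a pivot:
$$\nu_1\le n_*\,e^{\delta_0n_*}. \tag{L}$$
The constant $\delta_0>0$ depends only on the truth and is fixed in Appendix A. For a generic truth, (L) holds for all lengths, because $\nu_1\le n_*$.

**Theorem 3.1 (Free Energy).** *For all lengths satisfying (L) and for every dataset,*
$$|F_n-nS_n-\Psi|\le C\,\Xi .$$
*The inequality $F_n-nS_n\le\Psi+C\Xi$ holds without (L).*

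**Theorem 3.2 (Generalization Error).** *Consider a sequence of lengths satisfying (L) with $n_*\to\infty$. Call documents $j,j'$ separated if $|\log(n_j/n_{j'})|\to\infty$.*

1. *If $n_j\to\infty$ and $j$ is separated from every $j'$ with $\lambda_{j'}\ne\lambda_j$, then*
$$\mathbb E[G^{(j)}]=\frac{\lambda_j}{n_j}+o\Big(\frac1{n_j}\Big).$$
2. *Let $\mathcal S$ be a set of documents whose lengths tend to infinity. If each of them is separated from every document outside $\mathcal S$, then*
$$\sum_{j\in\mathcal S}n_j\,\mathbb E[G^{(j)}]\longrightarrow\sum_{j\in\mathcal S}\lambda_j .$$

The steps have a geometric meaning: they select the documents that determine the widths of the fitted topic polytope.

**Proposition 3.3 (Posterior Widths).** *Assume (L), and let $1\le i\le s$ and $K\ge1$. The $(H_0+i)$-th largest singular value of $A$ lies in*
$$\big[\,K^{-1}\nu_{c_i}^{-1/2},\ K\nu_{c_i+1}^{-1/2}\,\big]$$
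*with posterior probability at least $1-e^{C\Xi}(K^{-1}+e^{-n_*/C})$.*

The last theorem shows that (L) cannot be dropped and that its exponential order is correct. It tells how long a document must be to introduce a new topic.

**Theorem 3.4 (Threshold for a New Topic).** *Let $H_0\ge2$, and let $q_1,\dots,q_{N-1}$ satisfy (A1) with $H_0-1$ topics. Denote their span by $\mathcal L$. Put*
$$\kappa=\frac{N+H_0-M-H-1}{2},\qquad d=\min\{\mathrm{KL}(q_N\|p): p\in\mathcal L\text{ is a probability vector}\}>0,$$
*and suppose that $\kappa>0$. Let $n_1=\dots=n_{N-1}=\nu\to\infty$ and $n_N/\log\nu\to\tau\in(0,\infty)$. Then*
$$F_n-nS_n=\Psi-\max\{\kappa-\tau d,\,0\}\log\nu+o_p(\log\nu),$$
*and, in probability,*
$$G^{(N)}\to0\quad\text{if }\tau>\kappa/d,\qquad\qquad G^{(N)}\to d\quad\text{if }\tau<\kappa/d .$$

*Sketch of Proof.* We express each follower through pivots that are at least as long. This keeps the elimination uniform in the lengths and leaves the singular part $\sum_l\nu_l\|Uv_l\|^2$, where $U$ is an $M'\times H'$ matrix.

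After integration over the $v_l$, the $i$-th singular value of $U$ has weight
$$\sigma^{c_i}\prod_l\min\{1,\nu_l^{-1/2}/\sigma\}\,\frac{d\sigma}{\sigma}.$$
On a logarithmic scale, this weight increases up to $\nu_{c_i}^{-1/2}$, is flat up to $\nu_{c_i+1}^{-1/2}$, and then decreases. This gives Theorem 3.1 and Proposition 3.3.

For Theorem 3.2, we show that the other documents induce an asymptotically homogeneous prior of degree $2\lambda_j$ on $p_j-q_j$. For Theorem 3.4, we compare the cost $\nu^{-\kappa}$ of opening one more direction of the polytope with the cost $e^{-n_Nd}$ of leaving it closed. ∎

## 4. Examples

The values in this section are computed from the theorems; we ran no simulation.

**Comparable lengths.** If all $n_j\asymp n$, then $\Psi=\lambda\log n-(m-1)\log\log n+O(1)$, where
$$2\lambda=H_0(M-1)+N'(H_0-1)+\sum_{i=1}^s\min\{c_i,N'\}$$
and
$$\sum_{i=1}^s\min\{c_i,N'\}=\begin{cases}sN' & N'\le|M-H|,\\ M'H'-\lfloor(M'+H'-N')^2/4\rfloor & |M-H|\le N'\le M'+H',\\ M'H' & N'\ge M'+H'.\end{cases}$$
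We have $m=2$ if $N'$ is a step, and $m=1$ otherwise. This is Hayashi's formula [7], in which $r=H_0-1$. Its cases record whether the corpus ends before, on, or after the staircase.

The experiment of [7] has $M=10$, $N=5$ and $H_0=2$. Here $\lambda_1=\lambda_2=9/2$ and $\lambda_3=\lambda_4=\lambda_5=(H-1)/2$. For $H=2,3,4,5$ the sums are $21/2$, $12$, $27/2$ and $15$, which are the theoretical values reported there.

**A full staircase.** Take $M=6$, $H=5$, $H_0=2$, $N=10$ and a generic truth. Then $\lambda=15$ is divided as follows.

| Length rank $j$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|---|
| $\lambda_j$ | $5/2$ | $2$ | $3/2$ | $1$ | $1/2$ |

If the lengths grow like distinct positive powers of $n$, then $\Psi$ contains the term $-3\log\log n$. With comparable lengths, the multiplicity $m$ never exceeds two, whatever the dimensions.

## 5. Discussion and Conclusion

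We have divided the learning coefficient of LDA among the documents. We describe two consequences for a generic truth.

First, the cost of overfitting falls on long documents. By (2), every document of rank $j\ge M+H-H_0$ has $\lambda_j=(H_0-1)/2$. This is the coefficient for estimating topic proportions when the true topics are given. Under the separation in Theorem 3.2, such a document loses nothing to the surplus topics at leading order. No sparsity-inducing prior is needed for this. The longer documents have already flattened the surplus directions below its resolution, as Proposition 3.3 shows.

Second, the total number of words does not measure the evidence against a surplus topic. For $M>H_0$, with the convention $n_j=1$ for $j>N$, Theorem 3.1 gives
$$F_n\big|_{H=H_0+1}-F_n\big|_{H=H_0}=\frac12\sum_{j=H_0+1}^{M}\log n_j-\log\Big(1+\log\frac{n_M}{n_{M+1}}\Big)+O_p(1).$$
The $H_0$ longest documents do not appear. If only they grow, the log Bayes factor stays bounded in probability, although the difference of the penalties $\lambda\log n$ diverges when $N>H_0$. Thus $\Psi$ is the appropriate penalty for unbalanced corpora.

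Some questions remain open. If documents of comparable length have different $\lambda_j$, we determine only the sum of their normalized errors. Our constants depend on the dimensions. True factors with zero entries and Dirichlet hyperparameters below one are outside our assumptions.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.3

Put
$$\theta_j=\sqrt{n_j}\,(p_j-q_j),\qquad \Phi=\sum_j\|\theta_j\|^2,\qquad L_j=\prod_t\frac{p_j(\omega_{jt})}{q_j(\omega_{jt})},\qquad \varepsilon_l=\nu_l^{-1/2}.$$
We have $\log L_j=n_j\mathrm{KL}(\hat q_j\|q_j)-n_j\mathrm{KL}(\hat q_j\|p_j)$. The inequalities $\frac12\|a-b\|^2\le\mathrm{KL}(a\|b)\le\sum_\omega(a(\omega)-b(\omega))^2/b(\omega)$ give
$$-C(\|\xi_j\|^2+\|\theta_j\|^2)\le\log L_j\le C\|\xi_j\|^2-\tfrac14\|\theta_j\|^2 . \tag{3}$$
The upper bound holds on all of $W$. The lower bound holds on any fixed compact subset of its interior.

### A.1. Coordinates

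Let $P_I,Q_I,B_I$ be the matrices with columns $p_j,q_j,b_j$ for $j\in I$. Put $X=(x_j)_{j\in I}=P_I-Q_I$. Write $q_{j(l)}=Q_I\gamma_l$. The entries of $\gamma_l$ sum to one, and they vanish at the pivots $j>j(l)$.

Choose an $M\times M'$ matrix $E$ with zero column sums such that $(Q_I,E)$ is invertible. Choose $\delta>0$ so small that $(P_I,E)$ has a uniformly bounded inverse whenever all $\|x_j\|\le\delta$. Put
$$W_0=\{w\in W:\|x_j\|\le\delta\text{ for all }j\in I\},\qquad \delta_0=\frac{\delta^2}{8MN}.$$

Since $P_I=AB_I$ and $A$ is bounded, the least singular value of $B_I$ is bounded below on $W_0$. For a set $J$ of $H_0$ topics, let $T=(B_I,(e_k)_{k\notin J})$, where the $e_k$ are unit vectors. By the Cauchy–Binet formula, $\max_J|\det T|$ is bounded below on $W_0$. Fix a continuous partition of unity $\chi_J(B_I)$ on $W_0$ such that $|\det T|$ is bounded below on the support of $\chi_J$.

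In the chart $J$, define matrices $R$ and $U$, of sizes $H_0\times H'$ and $M'\times H'$, and vectors $y_l\in\mathbb R^{H_0}$ and $v_l\in\mathbb R^{H'}$, by
$$AT=(P_I,\ P_IR+EU),\qquad b_{j(l)}=T\begin{pmatrix}\gamma_l+y_l-Rv_l\\ v_l\end{pmatrix}. \tag{4}$$
The columns of $R$ sum to one. The vectors $x_j$ and $y_l$ have zero sum, so they range over spaces of dimensions $M-1$ and $H_0-1$. Our coordinates are
$$\eta=(B_I,R),\qquad z=(X,(y_l),U,(v_l)).$$

Equation (4) recovers $w$ from $(\eta,z)$. The Jacobian is a constant multiple of $|\det T|^{N'-M+1}|\det(P_I,E)|^{H'}$. Hence the measure $\chi_J\varphi\,dw$ on $W_0$ becomes $\psi(\eta,z)\,d\eta\,dz$, where $\psi$ is bounded and has bounded support.

From (4),
$$p_{j(l)}-q_{j(l)}=P_Iy_l+EUv_l+X\gamma_l . \tag{5}$$
The term $X\gamma_l$ involves only pivots of length at least $\nu_l$. Thus $\nu_l\|X\gamma_l\|^2\lesssim\sum_{j\in I}n_j\|x_j\|^2$, and on $W_0$,
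$$\Phi\asymp\tilde\Phi(z):=\sum_{j\in I}n_j\|x_j\|^2+\sum_{l\le N'}\nu_l\big(\|y_l\|^2+\|Uv_l\|^2\big). \tag{6}$$

Finally, replace the last column of $A_0$ by $H'+1$ copies, and split the last row of $B_0$ into $H'+1$ equal parts. This gives an interior point $w_*$ of $W$. Its topics lie in the span of $Q_I$, and $b_{j(l)}=B_I\gamma_l$. Therefore $z=0$ at $w_*$ in every chart with $\det T\neq0$. After permuting the topics, we can arrange $\det T\ne0$ for any prescribed $J$.

### A.2. The singular integral

Let $\sigma_1\ge\dots\ge\sigma_s$ be the singular values of $U$. We use the following standard formula [10]. Lebesgue measure on $M'\times H'$ matrices is a constant multiple of the image of
$$\Delta(\sigma)\,d\sigma\,dO_1\,dO_2,\qquad \Delta(\sigma)=\prod_i\sigma_i^{|M'-H'|}\prod_{i<i'}(\sigma_i^2-\sigma_{i'}^2), \tag{7}$$
under $U=O_1\,\mathrm{diag}(\sigma)\,O_2^{\mathsf T}$. Here $dO_1,dO_2$ are Haar measures on the orthogonal groups.

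Let $D_r$ be the set of $z$ for which all $\|x_j\|,\|y_l\|,\|v_l\|$ and $\sigma_i$ are at most $r$. Let $\varrho_i$ be the probability measure on $(0,r]$ proportional to $f_i(\sigma)\,d\sigma/\sigma$, where
$$f_i(\sigma)=\sigma^{c_i}\prod_{l\le N'}\min\{1,\varepsilon_l/\sigma\}.$$

**Lemma A.1.** *Fix $\alpha,r>0$. The measure $e^{\Psi-\alpha\tilde\Phi}dz$ on $D_r$ has total mass $\asymp1$. Its image under $(\sigma_1,\dots,\sigma_s)$ is at most $C\,\varrho_1\otimes\dots\otimes\varrho_s$. Moreover,*
$$\varrho_i(d\sigma)\lesssim\frac{\min\{\sigma/\varepsilon_{c_i},\ 1,\ \varepsilon_{c_i+1}/\sigma\}}{1+\log(\varepsilon_{c_i+1}/\varepsilon_{c_i})}\,\frac{d\sigma}{\sigma}. \tag{8}$$

*Proof.* Rescaling $z$ changes $\tilde\Phi$ and $f_i$ by bounded factors, so we may take $r=1$. The integrals over $x_j$ and $y_l$ are $\asymp n_j^{-(M-1)/2}$ and $\asymp\nu_l^{-(H_0-1)/2}$. The unit ball lies between two cubes aligned with the right singular vectors of $U$. Hence
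$$\int_{\|v\|\le1}e^{-\alpha\nu_l\|Uv\|^2}dv\asymp\prod_{i\le s}\min\{1,\varepsilon_l/\sigma_i\}.$$
Since $|M'-H'|+2(s-i)=c_i-1$, we have $\Delta(\sigma)\le\prod_i\sigma_i^{c_i-1}$. The reverse inequality holds up to a constant where $\sigma_{i+1}\le\sigma_i/2$ for all $i$. Thus the remaining measure on the singular values is $\lesssim\prod_if_i(\sigma_i)\,d\sigma_i/\sigma_i$, and it is comparable to this product on that region.

Write $c=c_i$. The factors $\min\{1,\varepsilon_l/\sigma\}$ with $l>N'$ equal one, so they may be included in $f_i$. Bound the first $c-1$, $c$ or $c+1$ factors by $\varepsilon_l/\sigma$, and the others by one. This gives
$$f_i(\sigma)\le\varepsilon_1\cdots\varepsilon_c\,\min\{\sigma/\varepsilon_c,\ 1,\ \varepsilon_{c+1}/\sigma\}.$$
On the interval $[4^{-i}\varepsilon_{c},\ 2\cdot4^{-i}\varepsilon_{c+1}]$ we have $f_i\gtrsim\varepsilon_1\cdots\varepsilon_c$. So the integrals of $f_i\,d\sigma/\sigma$ over this interval and over $(0,1]$ are both
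$$\asymp\varepsilon_1\cdots\varepsilon_c\,\big(1+\log(\varepsilon_{c+1}/\varepsilon_c)\big).$$
This proves (8). Since $c_{i+1}+1<c_i$, the product of these $s$ intervals lies in the region $\sigma_{i+1}\le\sigma_i/2$. The upper and lower bounds therefore match, and the product of all the factors is $\asymp e^{-\Psi}$. ∎

### A.3. The whole parameter set

Fix a compact neighborhood $W_*\subset W_0$ of $w_*$ in the interior of $W$.

**Lemma A.2.** *For each $\alpha>0$ we have $\int_{W_*}e^{-\alpha\Phi}\varphi\,dw\gtrsim e^{-\Psi}$. Under (L),*
$$\int_{W_0}e^{-\Phi/8}\varphi\,dw\lesssim e^{-\Psi},\qquad\int_{W\setminus W_0}e^{-\Phi/8}\varphi\,dw\lesssim e^{-\Psi-n_*/C}.$$

*Proof.* In a chart at $w_*$, the set $W_*$ contains the product of a ball in $\eta$ and some $D_r$. The prior and the Jacobian are bounded below there. The first two estimates now follow from (6) and Lemma A.1.

For the third, fix a pivot $j$. Consider the set where $j$ is the first pivot with $\|x_j\|>\delta$, and let $I'$ be the set of earlier pivots. On this set the least singular value of $B_{I'}$ is bounded below, as before. For each such $B$, the map $A\mapsto AB_{I'}$ sends Lebesgue measure on stochastic matrices to a measure of uniformly bounded density. The set therefore contributes at most
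$$Ce^{-\delta^2n_j/8}\prod_{j'\in I'}n_{j'}^{-(M-1)/2}.$$
By (L), every document outside $I'$ has length at most $n_je^{\delta_0n_j}$. All the coefficients $\lambda_{j'}$ are at most $M/2$. Hence $e^{\Psi}$ times the contribution is at most
$$Ce^{-\delta^2n_j/8}\big(n_je^{\delta_0n_j}\big)^{MN/2}=Cn_j^{MN/2}e^{-\delta^2n_j/16}\lesssim e^{-n_*/C}.\qquad∎$$

*Proof of Theorem 3.1.* We have $e^{-(F_n-nS_n)}=\int\prod_jL_j\,\varphi\,dw$. By (3) and Lemma A.2, this is at least $e^{-\Psi-C\Xi}$. Under (L), it is at most $e^{-\Psi+C\Xi}$. ∎

The same bounds show that
$$\text{the posterior density is at most }\ e^{C\Xi+\Psi-\Phi/4}\varphi . \tag{9}$$

*Proof of Proposition 3.3.* By (4),
$$A=(P_I,E)\begin{pmatrix}\mathrm{Id}&0\\0&U\end{pmatrix}\begin{pmatrix}\mathrm{Id}&R\\0&\mathrm{Id}\end{pmatrix}T^{-1}.$$
On the support of $\psi$, the matrix $U$ is bounded, and the other three factors are bounded together with their inverses. So the $(H_0+i)$-th singular value of $A$ is $\asymp\sigma_i$. Now apply (9), using (6) and Lemma A.1 on $W_0$ and Lemma A.2 outside it. ∎

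## Appendix B. Proof of Theorem 3.2

It suffices to prove convergence along a further subsequence of any subsequence. We may thus assume that each length is constant or tends to infinity, and that each ratio of lengths converges in $[0,\infty]$. The documents with diverging lengths then split into classes of comparable length.

Fix a class $\mathcal C$. We have to treat two cases:

* **(a)** $\mathcal S=\mathcal C$;
* **(b)** $\lambda_j$ is constant on $\mathcal C$, and $\mathcal S$ consists of one document of $\mathcal C$.

Put $D=2\sum_{j\in\mathcal S}\lambda_j$ and $\theta=(\theta_j)_{j\in\mathcal S}$. On tuples of zero-sum vectors we use the Fisher inner product
$$(\theta,\theta')=\sum_{j\in\mathcal S}\sum_\omega\frac{\theta_j(\omega)\theta'_j(\omega)}{q_j(\omega)},$$
with norm $|\cdot|$.

**Step 1. Reduction to the posterior mean.** By (9) and Lemma A.2, $\langle e^{\Phi/8}\rangle\le e^{C\Xi}$. Jensen's inequality gives $\|\langle\theta_j\rangle\|^2\le C\Xi$. The set $W_*$ has posterior probability at least $e^{-C\Xi}$, so $G^{(j)}\le C\Xi$.

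If $\|\langle p_j\rangle-q_j\|\le\frac12\min_\omega q_j(\omega)$, then $n_jG^{(j)}\lesssim\|\langle\theta_j\rangle\|^2$. Otherwise $n_j\lesssim\Xi$. In both cases $n_jG^{(j)}\lesssim\Xi^2$. Taylor expansion and uniform integrability now give
$$\sum_{j\in\mathcal S}n_j\mathbb E[G^{(j)}]=\tfrac12\,\mathbb E|\langle\theta\rangle|^2+o(1).$$

Fix a sequence of data for the documents outside $\mathcal S$ along which their $\xi_j$ are bounded. We shall show that the conditional expectation of $|\langle\theta\rangle|^2$ tends to $D$. Since the sequence is arbitrary, the convergence is uniform on bounded sets of these $\xi_j$. The bound $|\langle\theta\rangle|^2\lesssim\Xi$ then proves the theorem.

**Step 2. A Gaussian limit.** Passing to a subsequence, let $\xi_j$ converge for each $j\notin\mathcal S$. Then each such $L_j$, as a function of $\theta_j$, converges locally uniformly to a continuous function. For constant $n_j$ it is eventually a fixed polynomial, and for $n_j\to\infty$ this follows by Taylor expansion.

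Let $\pi_n$ be the image under $\theta$ of the measure $e^{\Psi}\prod_{j\notin\mathcal S}L_j\,\varphi\,dw$. By (3) and Lemma A.2, for some $C\ge1$,
$$\int e^{-\|\theta\|^2/8}d\pi_n\lesssim1,\qquad\int e^{-C\|\theta\|^2}d\pi_n\gtrsim1 .$$
Along a subsequence, $\pi_n$ therefore converges vaguely to a nonzero measure $\pi$.

If $(\xi_j)_{j\in\mathcal S}\to\xi$, then $\prod_{j\in\mathcal S}L_j\to e^{(\xi,\theta)-|\theta|^2/2}$ locally uniformly. The tails are controlled by (3) and the first bound above. Hence
$$\langle\theta\rangle\to\mu(\xi):=\frac{\int\theta\,e^{(\xi,\theta)-|\theta|^2/2}\,d\pi}{\int e^{(\xi,\theta)-|\theta|^2/2}\,d\pi}.$$
By the central limit theorem and uniform integrability, the conditional expectation tends to $\mathbb E|\mu(\xi)|^2$. Here $\xi$ is standard Gaussian for the Fisher inner product.

**Step 3. Homogeneity determines the limit.** In Steps 4 and 5 we prove that
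$$\int f(\theta)\,d\pi\ge t^D\int f(t\theta)\,d\pi \tag{10}$$
for all $t>0$ and all continuous $f\ge0$ of compact support. Applying (10) to $f(t\,\cdot)$ and $1/t$ gives equality. Consequently,
$$\int e^{t(\xi,\theta)-t^2|\theta|^2/2}\,d\pi=t^{-D}\int e^{(\xi,\theta)-|\theta|^2/2}\,d\pi .$$
Differentiate at $t=1$. The probability measure proportional to $e^{(\xi,\theta)-|\theta|^2/2}\pi$ is seen to have second moment $D+(\xi,\mu)$. The trace of its covariance is $\operatorname{div}\mu$, so
$$0\le\operatorname{div}\mu=D+(\xi,\mu)-|\mu|^2 .$$
In particular $|\mu|\le|\xi|+\sqrt D$. Gaussian integration by parts gives $\mathbb E\operatorname{div}\mu=\mathbb E(\xi,\mu)$, and therefore $\mathbb E|\mu|^2=D$. This pair of identities is the one behind Watanabe's derivation of (1) in [14].

**Step 4. A set carrying almost all the mass.** Fix $f$ and $t$. Since $n_*\to\infty$, Lemma A.2 allows us to discard $W\setminus W_0$ and to treat each chart separately. Put $\Gamma=\psi\prod_{j\notin\mathcal S}L_j$. By (3) and (6), there is $\alpha>0$ such that
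$$e^{\Psi}f(t\theta)\,\Gamma\lesssim e^{\Psi-\alpha\tilde\Phi}.$$
The left side is supported in a fixed product of a ball in $\eta$ and some $D_r$. In this step, *mass* refers to the right side on that product. We remove three sets.

(i) By Lemma A.1, the set $\{\tilde\Phi>K\}$ has mass $O(e^{-\alpha K/2})$. Its complement $\Omega_K$ has volume $O_K(e^{-\Psi})$.

(ii) Let $g(\eta,z)$ be $(\det T)^{MH+1}$ times the product of all entries of $A$ and $B$. By (4), $g$ is a polynomial. The function $\psi$ is continuous wherever $g\ne0$ and all $\|x_j\|<\delta$. The point $w_*$, with its topics permuted, shows that $g(\eta,0)\ne0$ for almost every $\eta$.

The set $\Omega_K$ is stable under $z\mapsto z/u$ for $u\in[1,2]$. Substituting and averaging over $u$, we get
$$\mathrm{vol}\big(\Omega_K\cap\{|g|\le\beta\}\big)\le2^{\dim z}\int_{\Omega_K}\mathrm{Leb}\{u\in[1,2]:|g(\eta,uz)|\le\beta\}\,d\eta\,dz .$$
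The Remez inequality [12] gives $\sup_{[0,2]}|P|\le(8/\mathrm{Leb}(\mathcal U))^{k}\sup_{\mathcal U}|P|$ for every polynomial $P$ of degree at most $k$ and every $\mathcal U\subset[0,2]$ of positive measure. The integrand is thus at most $\min\{1,8(\beta/|g(\eta,0)|)^{1/\deg g}\}$. This bound does not involve $z$, and $\Omega_K$ is a product set. By dominated convergence in $\eta$, the mass of $\Omega_K\cap\{|g|\le\beta\}$ tends to zero as $\beta\to0$, uniformly in the lengths.

(iii) Let $\varepsilon=n_j^{-1/2}$ for a fixed $j\in\mathcal C$. Suppose that $\mathcal C$ contains followers, namely those with $l_0<l\le l_1$. Call an index $i$

* *wide* if $c_i\ge l_1$;
* *critical* if $l_0<c_i<l_1$;
* *thin* if $c_i\le l_0$.

For a wide $i$, either $\varepsilon_{c_i}/\varepsilon\to\infty$, or else $\varepsilon_{c_i}\asymp\varepsilon$ and $\varepsilon_{c_i+1}/\varepsilon_{c_i}\to\infty$. In both cases (8) gives $\varrho_i(\sigma\le\Lambda\varepsilon)\to0$ for each fixed $\Lambda$. In the same way, $\varrho_i(\sigma\ge\varepsilon/\Lambda)\to0$ for a thin $i$. For a critical $i$ we have $\varepsilon_{c_i}\asymp\varepsilon_{c_i+1}\asymp\varepsilon$. Hence there is a sequence $\Lambda_n\to\infty$ such that, outside a set of mass $O(1/K)+o(1)$,
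$$\sigma_i\ge\Lambda_n\varepsilon\ \ (\text{wide}),\qquad \varepsilon/K\le\sigma_i\le K\varepsilon\ \ (\text{critical}),\qquad \sigma_i\le\varepsilon/\Lambda_n\ \ (\text{thin}). \tag{11}$$
If $\mathcal C$ contains no follower, we impose no such condition and call no index critical.

Let $\Omega$ be the part of $\Omega_K$ where $|g|>\beta$ and (11) holds. By taking $K$ large and then $\beta$ small, we make the upper limit of the mass outside $\Omega$ as small as we wish.

**Step 5. The scaling map.** We use the variables of (7), and replace each $v_l$ by $\tilde v_l=O_2^{\mathsf T}v_l$. Let $\zeta$ collect the following coordinates: $x_j$ for the pivots in $\mathcal C$, and $y_l$ and the wide components $\tilde v_{li}$ for the followers in $\mathcal C$.

For a pivot in $\mathcal C$, put $\bar\theta_j=\theta_j$. For a follower in $\mathcal C$, let $\bar\theta_{j(l)}$ be $\sqrt{\nu_l}$ times the right side of (5) after three changes. We replace $P_I$ by $Q_I$, we delete the thin singular values, and we delete the pivots outside $\mathcal C$. The deleted pivots that occur in $\gamma_l$ belong to longer classes, so $\bar\theta_j=\theta_j+o(1)$ uniformly on $\Omega$.

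We now define an injective map $h$ on $\Omega$.

*Case (a).* The map multiplies $\zeta$ and the critical $\sigma_i$ by $t$. It divides $\tilde v_{li}$ by $t$ for critical $i$ and $l\le l_0$. By (11), it eventually preserves the order of the singular values, and it multiplies $\Delta(\sigma)d\sigma$ by $(1+o(1))\prod_{i\text{ critical}}t^{c_i}$. The exponent of $t$ in its Jacobian is therefore
$$\dim\zeta+\sum_{i\text{ critical}}(c_i-l_0).$$
This equals $D$. Indeed, the number of followers in $\mathcal C$ with $l\le c_i$ is $l_1-l_0$ for wide $i$, $c_i-l_0$ for critical $i$, and zero for thin $i$.

*Case (b).* No index is critical, since a critical index would give two followers in $\mathcal C$ different coefficients. With the other coordinates fixed, $\zeta\mapsto(\bar\theta_j)_{j\in\mathcal C}$ is linear, and it is injective because $(Q_I,E)$ is invertible. Its image is a product of subspaces of dimensions $2\lambda_j$. This is clear if $\mathcal C$ contains only pivots or only followers. Otherwise all $2\lambda_j$ equal $M-1$, and the map is onto by a dimension count. Let $h$ be the linear map of $\zeta$ that multiplies $\bar\theta_j$ by $t$ for $j\in\mathcal S$ and fixes the other $\bar\theta_j$. Its Jacobian is $t^D$.

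In both cases, $h$ has the following two properties, uniformly on $\Omega$.

First, it moves $(\eta,z)$ by $o(1)$. Before and after the map, the affected $x_j$, $y_l$ and $\sigma_i$ are $O(\varepsilon)$. So are the products $\sigma_i\tilde v_{li}$ for the wide components in $\zeta$, and these components are thus $O(1/\Lambda_n)$. In case (b), the bounds after the map follow from the boundedness of $(\bar\theta_j)_{j\in\mathcal C}$. For critical $i$ and $l\le l_0$ we have $\tilde v_{li}=O(\varepsilon_l/\varepsilon)=o(1)$.

Second,
$$\theta_j\circ h=t\theta_j+o(1)\quad(j\in\mathcal S),\qquad \theta_j\circ h=\theta_j+o(1)\quad(j\notin\mathcal S).$$
For $j\in\mathcal C$ this holds by construction, since $\bar\theta_j=\theta_j+o(1)$ also on $h(\Omega)$. The pivots outside $\mathcal C$ do not move. For a follower longer than $\mathcal C$, the quantities $y_l$, $Uv_l$ and $X\gamma_l$ are unchanged, while $P_I$ changes by $o(1)$ and $\sqrt{\nu_l}\,y_l$ is bounded. For a follower shorter than $\mathcal C$, the right side of (5) changes by $O(\varepsilon)=o(\varepsilon_l)$.

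The function $\psi$ is uniformly continuous on bounded subsets of $\{|g|\ge\beta/2,\ \max_j\|x_j\|\le\delta/2\}$. The $L_j$ with $j\notin\mathcal S$ converge locally uniformly. Hence
$$(f(\theta)\Gamma)\circ h=f(t\theta)\Gamma+o(1)$$
uniformly on $\Omega$. Since $e^{\Psi}\mathrm{vol}(\Omega)$ is bounded,
$$e^{\Psi}\int f(\theta)\Gamma\ \ge\ e^{\Psi}\int_{h(\Omega)}f(\theta)\Gamma\ =\ t^De^{\Psi}\int_\Omega f(t\theta)\Gamma+o(1).$$
Sum over the charts, pass to the limit, and use Step 4. This proves (10), and hence the theorem. ∎

## Appendix C. Proof of Theorem 3.4

Let $\Pi'$ be the posterior on $W$ given only the first $N-1$ documents. Appendix A applies to this subcorpus, with $H_0-1$ true topics and with $b_N$ integrated out. Condition (L) holds for it because its lengths are equal. In this appendix, $X$, $y_l$ and $U$ denote its coordinates.

The subcorpus has $N'$ followers, and its steps are $c_0:=M'+H'+1$ and $c_1,\dots,c_s$. These steps sum to $(M'+1)(H'+1)$. Since $N'-c_0=2\kappa>0$, the function $\Psi$ of the subcorpus equals $\lambda'\log\nu$, where
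$$2\lambda'=(H_0-1)(M-1)+N'(H_0-2)+(M'+1)(H'+1)=\dim(X,(y_l),U).$$
For the whole corpus, Definition 3.2 gives $\Psi=(\lambda'+\kappa)\log\nu+O(\log\log\nu)$.

Put $Y=\int L_N\,d\Pi'$. The full posterior is $L_N\Pi'/Y$, and
$$F_n-nS_n=\lambda'\log\nu-\log Y+O_p(1). \tag{12}$$
The minimum defining $d$ is attained at a unique vector $p^\dagger$, by strict convexity, and $p^\dagger$ is positive. We prove four estimates, in which $o(1)$ is understood in probability.

**(i) $Y\ge\nu^{-\kappa-o(1)}$.** This follows from (12) and the part of Theorem 3.1 that does not need (L).

**(ii) $Y\ge\nu^{-\tau d-o(1)}$.** Take as topics the $H_0-1$ true topics of the subcorpus and $H'+1$ copies of $p^\dagger$. The vector $p^\dagger$ is an affine combination of the former topics. Hence each $q_j$ with $j<N$ is a mixture of all $H$ topics with positive weights. Choose a positive $b_N$ with almost all its weight on the copies of $p^\dagger$.

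This is an interior point of $W$ with $X=0$, $y_l=0$ and $U=0$, at which $p_N$ is as close to $p^\dagger$ as we wish. Let $(X,(y_l),U)$ range over a ball of radius $\nu^{-1/2}$, and let the other coordinates range over a small fixed neighborhood. This set has prior mass $\asymp\nu^{-\lambda'}$, and $\theta_1,\dots,\theta_{N-1}$ are bounded on it. By (3) and Theorem 3.1, its $\Pi'$-probability is at least $e^{-C\Xi}$. Since $\hat q_N\to q_N$, estimate (ii) follows.

**(iii) $\Pi'(\mathrm{dist}(p_N,\mathcal L)>\rho)\le\nu^{-\kappa+o(1)}$ for each $\rho>0$.** By (9), the event that $\|X\|$ exceeds a fixed positive constant has exponentially small probability. In each chart, (4) gives $\mathrm{dist}(p_N,\mathcal L)\lesssim\|X\|+\|U\|$. It remains to consider the event that the largest singular value of $U$ is bounded below. Its weight $f$ in Lemma A.1 is then $\lesssim\nu^{-N'/2}$, while the integral of that weight is $\asymp\nu^{-c_0/2}$. The ratio is $\nu^{-\kappa}$, and (9) gives (iii).

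**(iv) $\sup\{L_N:\mathrm{KL}(q_N\|p_N)\ge a\}\le\nu^{-\tau a+o(1)}$ for each $a\ge0$.** We have $\hat q_N\ge(1-o(1))q_N$ entrywise, and $\log p_N\le0$. Therefore $n_N^{-1}\log L_N\le-(1-o(1))\mathrm{KL}(q_N\|p_N)+o(1)$, uniformly in $p_N$.

Now fix a small $a>0$. By lower semicontinuity and compactness, $\mathrm{KL}(q_N\|p_N)\ge d-a$ whenever $p_N$ is close enough to $\mathcal L$. By (iv), this region contributes at most $\nu^{-\tau(d-a)+o(1)}$ to $Y$. By (iii) and (iv), its complement contributes at most $\nu^{-\kappa+o(1)}$. Together with (i) and (ii), this gives $Y=\nu^{-\min\{\kappa,\tau d\}+o(1)}$. The formula for $F_n$ follows from (12).

Suppose that $\tau d>\kappa$. The set $\{\mathrm{KL}(q_N\|p_N)\ge a\}$ contributes at most $\nu^{-\tau(d-a)+o(1)}+\nu^{-\kappa-\tau a+o(1)}$, which is $o(Y)$ for small $a$. Thus $\langle p_N\rangle\to q_N$, and $G^{(N)}\to0$.

Suppose that $\tau d<\kappa$. For all $\rho,a>0$, the sets $\{\mathrm{dist}(p_N,\mathcal L)>\rho\}$ and $\{\mathrm{KL}(q_N\|p_N)\ge d+a\}$ contribute $o(Y)$. Thus $\langle p_N\rangle\to p^\dagger$, and $G^{(N)}\to d$. ∎
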